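# Characterizing the Curse of Dimensionality for Certified Robustness via Locally Decodable Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized Smoothing (RS) certifies robustness without trusting the base classifier, but its radius deteriorates with the input dimension $d$. Dual Randomized Smoothing (DRS) mitigates this loss by training two classifiers on two noisy sub-images. This paper determines when such a scheme can remove the loss, allowing arbitrary views of the input, arbitrary aggregation, and optimally trained classifiers. If the classes are $\Delta$ apart, the ideal radius is $\Delta/2$. With independent noise across views and budget $T$, we prove that the best $\ell_2$ radius guaranteed on $N$ data points is $\Theta(\Delta\sqrt{\log T/\log N})$, where $\log N$ can be of order $d$. Ordinary Gaussian smoothing already attains it. When groups of $q$ views share noise and each receives a hard label, removing the curse is equivalent to constructing a $q$-query locally decodable code. Consequently, pairs of views need $2^{\Theta(d)}$ bits per view, while $d^{O(\log d)}$ bits suffice for triples. With larger groups, an explicit polynomial-time scheme certifies $0.49\Delta$ in every dimension using $O(\log^4N)$ calls.

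## 1 Introduction

A certified defense proves that a prediction cannot change within a ball around the input. RS (Lecuyer et al., 2019; Cohen et al., 2019) obtains this proof from the answers of a base classifier on noisy inputs, and the proof is valid whatever that classifier is. Its known weakness is the curse of dimensionality (Blum et al., 2020; Kumar et al., 2020; Yang et al., 2020; Wu et al., 2021).

Xia et al. (2024) address the curse by changing what the classifiers see. Their DRS splits the image into two sub-images, trains a classifier on each, and adds the two smoothed probabilities. They ask whether splitting into $k$ parts can enlarge the gain. The question behind this is whether *any* way of distributing an input among several classifiers can remove the curse.

Bounds on the magnitude of additive noise do not answer it. A view need not resemble the input, the classifiers are retrained for their views, and their answers can be combined nonlinearly. We therefore allow all of these choices and ask what fraction of the class separation $\Delta$ can be certified. For $\ell_2$, the answers are as follows. Here $N\le e^{d/2500}$ is the number of data points, $T$ is the budget, and $\ell$ is the number of bits in a view.

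| Noise across views | Certifiable fraction of $\Delta$ |
|---|---|
| Independent, any number of classifiers | $\Theta(\sqrt{\log T/\log N})$ |
| Shared in pairs, hard labels | $O(\sqrt{\log(T\ell)/\log N})$, and $0.49$ with $\ell=2^{O(d)}$ |
| Shared in triples, hard labels | $0.49$ with $O(1)$ calls and $\ell=d^{O(\log d)}$ |
| Shared by $O(\log^2N)$ views | $0.49$ in polynomial time |

The contributions are:

- We prove a tight limit for all schemes with independent views (Theorem 1). It covers DRS, $k$-partition smoothing with any aggregation rule, and multi-step adaptive smoothing.
- We prove reductions in both directions between dimension-free smoothing and locally decodable codes, for every $\ell_p$ norm (Theorem 2).
- We give an explicit scheme with shared noise that removes the curse (Theorem 3). It needs a budget of $\operatorname{polylog}N$ where independent views need $N^{\Omega(1)}$.

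## 2 Related Work

**Randomized smoothing.** The impossibility results cited above concern additive noise. Súkeník et al. (2022) find a related obstruction for input-dependent Gaussian noise. Proposed ways around the curse include projections (Pfrommer et al., 2023), sub-images (Xia et al., 2024), adaptive masks (Lyu et al., 2024), and samples from additional distributions (Li et al., 2022; Ettedgui et al., 2022). These methods can help on suitable data. Our bounds concern what can be guaranteed on all separated data, and they assume no particular form of noise.

**Near-neighbor search and local decoding.** The exponent in Theorem 1 also governs random partitions of $\ell_p^d$ (Charikar et al., 1998; Naor, 2024). Our hard instances, and the use of hypercontractivity and sampling, follow lower bounds for near-neighbor search (Panigrahy et al., 2010). The closest technical precedent is Andoni et al. (2017), who connect two-probe data structures to two-query codes. Those arguments rely on a bound on memory. Here the base model has unlimited size, and the new step is to obtain the needed restriction from soundness of the certificate alone. That neighboring inputs must make overlapping queries is familiar from local Lipschitz filters (Awasthi et al., 2012).

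We take the idea of extracting a code from a shattered set from Briët et al. (2017). Our constructions apply established tools from probabilistically checkable proofs (Babai et al., 1991; Rubinfeld & Sudan, 1996; Dinur, 2007; Ben-Sasson & Sudan, 2008) and from distance sketching (Kushilevitz et al., 2000; Datar et al., 2004).

## 3 Preliminary

Inputs lie in $[0,1]^d$ and labels in $\{0,1\}$. Fix $p\in[1,\infty]$, write $\bar p=\min(p,2)$, and use the normalized norm $\|x\|=(\frac1d\sum_j|x_j|^p)^{1/p}$. Normalization does not affect ratios of distances. The letter $C$ denotes absolute constants.

### 3.1 Randomized Smoothing with Several Views

A *base model* $f$ is an arbitrary measurable function that receives *views* and returns *answers*. Several classifiers form one base model, since a view may carry a tag. Access to $f$ has three levels.

- A *session* has $s$ steps. In step $j$, the scheme sends a view $v_j$ and receives $a_j=f(v_1,\dots,v_j)$. Usually $s=1$. Larger $s$ describes adaptive smoothing, in which an answer such as a mask determines the next view.
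- A *trial* tosses coins, runs $q$ sessions, and produces a *report*. Each view is any function of the input, the trial index, the coins, and the earlier answers in its own session. The report may also use all other answers in the trial.
- A *procedure* runs $n$ trials with independent coins. It outputs any random function of the input and the reports.

A *$q$-view scheme* consists of two procedures. $\mathsf{Predict}$ returns a label, and $\mathsf{Certify}$ returns a label or abstains. The scheme is *sound at radius $r$* if, for every $f$, every label $c$, and all $\|x-z\|\le r$,

$$
\mathbb P[\mathsf{Certify}^f(x)=c]>0.01\quad\Longrightarrow\quad\mathbb P[\mathsf{Predict}^f(z)=c]\ge0.99. \tag{1}
$$

The scheme has *budget* $T\ge2$ if $n,q,s\le T$ and each answer, report, and non-final view has at most $T$ bits. The final view of a session is unrestricted and may be continuous. A *hard-label scheme of view length $\ell$* has $s=1$, answers in $\{0,1\}$, and views in $\{0,1\}^\ell$.

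The parameter $q$ counts the views that share noise. DRS and its $k$-partition version have $q=1$, because their sub-images are corrupted independently. The usual statistical guarantee implies (1), as follows.

**Proposition 1.** *Let $g(z)=\Psi(z,\pi_1(z),\dots,\pi_k(z))$, where $\Psi$ is arbitrary and $\pi_j(z)$ is the smoothed probability of label $1$ under the $j$th classifier. Suppose a 1-view procedure with $n$ trials falsely certifies $g$ at radius $r$ with probability at most $0.005$, for every input and all deterministic or random classifiers. Then it satisfies (1) together with a 1-view $\mathsf{Predict}$ that uses $O(kn^2\log 2k)$ trials.*

The proof is in Appendix A.1.

### 3.2 Curse of the Dimensionality

Assume $0<r\le\Delta\le1/50$. A data set $(x_i,y_i)_{i\le N}$ is *$\Delta$-separated* if points with different labels are at least $\Delta$ apart. The nearest-neighbor classifier is then robust at every radius below $\Delta/2$, which is optimal in general.

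A scheme *attains radius $r$ with accuracy $\alpha$ on $N$ points* if it is sound at radius $r$ and every such data set admits a base model $f$ with

$$
\frac1N\sum_i\mathbb P[\mathsf{Certify}^f(x_i)=y_i]\ge\alpha .
$$

The base model may depend on the entire data set, so errors of learning play no role. The curse is the decay of the attainable ratio $r/\Delta$ as $d$ and $N$ grow. Our impossibility results require only $\alpha=0.55$, and our constructions achieve $\alpha=0.99$.

### 3.3 Locally Decodable Codes

A *$(q,\delta,\eta)$-locally decodable code* (LDC) encodes $K$ bits into $L$ bits. Each message bit can be recovered with probability at least $1/2+\eta$ by reading $q$ positions non-adaptively, even after any $\delta L$ positions are corrupted (Katz & Trevisan, 2000). We use three known results.

- Two-query codes satisfy $\log_2L+1\ge\delta^2\eta^2K/C$ (Kerenidis & de Wolf, 2004).
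- The Hadamard code has $q=2$, $L=2^K$, and constant $\delta,\eta$.
- There are codes with $q=3$, constant $\delta,\eta$, and $\log L\le2^{O((\log\log K)^2)}$ (Ball et al., 2026, Theorem 3).

We also use a standard consequence of Fano's inequality. Suppose a summary of a uniform $y\in\{0,1\}^N$, together with shared randomness independent of $y$, allows the bits $y_i$ to be guessed with average success $0.51$. With $H_2$ the binary entropy,

$$
\text{the summary has at least }(1-H_2(0.51))N\ge N/4000\text{ bits.} \tag{2}
$$

## 4 Certified Robustness via Local Decoding

We first show that a sound scheme cannot depend on views that reveal much about the input. Set

$$
m=\lceil(100\Delta/r)^{\bar p}\rceil,\qquad \Lambda=T^{20m},\qquad Q=nqs .
$$

Note that $100Q\le T^{10}$.

**Lemma 1.** *If $m\le d$, there are a finite set $\Omega$, a map $\iota:\Omega\to[0,1]^d$, and a random pair $(\xi,\zeta)\in\Omega^2$ with uniform marginals such that:*

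1. *$\|\iota\xi-\iota\zeta\|\le r$ always.*
2. *The images of two independent uniform elements are closer than $\Delta$ with probability at most $e^{-d/1250}$.*
3. *For all $u,w:\Omega\to[0,\infty)$,*

$$
\mathbb E\big[\min\{u(\xi),w(\zeta)\}\,\mathbf 1\{w(\zeta)>\Lambda\,\mathbb Ew\}\big]\le\Lambda^{-1/(2m)}\sqrt{\mathbb Eu\;\mathbb Ew}. \tag{3}
$$

The proof is in Appendix A.2.

Call $\tau=(v_1,a_1,\dots,a_{j-1},v_j)$ a *query*, and $h=(v_1,a_1,\dots,v_j,a_j)$ a *history* of length $|h|=j$. Write $\tau\sim f$ or $h\sim f$ if the listed answers are those of $f$.

For each of the $nq$ sessions of $\mathsf{Certify}(\iota\xi)$, take the probability that it sends the views in $\tau$ when fed the answers in $\tau$. Let $\mu_\xi(\tau)$ be the sum of these probabilities. Define $\nu_\zeta(\tau)$ likewise for $\mathsf{Predict}(\iota\zeta)$. Extend it to histories by $\nu_\zeta(\tau,a)=\nu_\zeta(\tau)$ and $\nu_\zeta(\emptyset)=nq$. Let $\bar\mu,\bar\nu$ be the averages over $\Omega$. None of these weights depends on $f$, and for every $f$,

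$$
\sum_{\tau\sim f}\bar\mu(\tau)=\sum_{\tau\sim f}\bar\nu(\tau)=\sum_{h\sim f,\ |h|<s}\bar\nu(h)=Q. \tag{4}
$$

If final views are continuous, read these weights as densities and the sums as integrals. Only finitely many laws occur, so they have a common dominating measure.

A query is *heavy for $\zeta$* if $\nu_\zeta(\tau)>\Lambda\bar\nu(\tau)$. Informally, it reveals more than $\log_2\Lambda$ bits about the input. The *trimmed model* $f_\zeta$ follows $f$ until a session reaches a heavy query. It gives a fixed answer $0$ to that query and to the rest of the session.

**Lemma 2.** *Let $T^{62m}\le N\le e^{d/2500}$. Suppose a $q$-view scheme with budget $T$ attains radius $r$ with accuracy $0.55$ on $N$ points. Then there are $\zeta_1,\dots,\zeta_N$ such that every $y\in\{0,1\}^N$ admits a base model $f$ with*

$$
\frac1N\sum_i\mathbb P[\mathcal D_i^f=y_i]\ge0.52,\qquad\text{where }\ \mathcal D_i^f=\mathsf{Predict}^{f_{\zeta_i}}(\iota\zeta_i). \tag{5}
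$$

**Proof of Lemma 2.** The hypothesis implies $m\le d$, so Lemma 1 applies. Let $H_\zeta$ be the set of heavy queries with no heavy proper prefix, and define

$$
e_f(\xi,\zeta)=\sum_{\tau\in H_\zeta,\ \tau\sim f}\min\{\mu_\xi(\tau),\nu_\zeta(\tau)\}.
$$

*Step 1: a hybrid model.* Fix $f,\xi,\zeta$. Let $f'$ follow $f$, but switch to the answer $0$ for the rest of a session on reaching any $\tau\in H_\zeta$ with $\mu_\xi(\tau)\le\nu_\zeta(\tau)$.

With the same coins, $\mathsf{Certify}(\iota\xi)$ behaves identically under $f$ and $f'$ unless it reaches such a query. Similarly, $\mathsf{Predict}(\iota\zeta)$ behaves identically under $f'$ and $f_\zeta$ unless it reaches some $\tau\in H_\zeta$ with $\nu_\zeta(\tau)<\mu_\xi(\tau)$. Each exception has probability at most $e_f=e_f(\xi,\zeta)$. Therefore

$$
\mathbb P[\mathsf{Predict}^{f_\zeta}(\iota\zeta)=c]\ \ge\ \mathbb P[\mathsf{Certify}^{f}(\iota\xi)=c]-0.01-e_f. \tag{6}
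$$

Indeed, if the right side is positive, then (1) applies to $f'$, and the left side is at least $0.99-e_f$.

*Step 2: a fixed model.* Apply (3) to each $\tau\sim f$, and then use Cauchy–Schwarz and (4). This gives

$$
\mathbb E\,e_f\le Q\Lambda^{-1/(2m)}=QT^{-10}\le0.01. \tag{7}
$$

*Step 3: all models at once.* The model is trained after the data are chosen, so we need a uniform version of (7). Write

$$
e_f=\sum_{h\sim f,\ |h|<s}\psi_h,\qquad
\psi_h(\xi,\zeta)=\sum_{v:\,(h,v)\in H_\zeta}\min\{\mu_\xi(h,v),\nu_\zeta(h,v)\}.
$$

The function $\psi_h$ does not depend on $f$. It is at most $\nu_\zeta(h)$, and it vanishes if $h$ contains a heavy query. Hence $0\le\psi_h\le\Lambda\bar\nu(h)$.

Draw $N$ independent copies $(\xi_i,\zeta_i)$. There are at most $2^{2T^2}$ histories with $|h|<s$. By Hoeffding's inequality, all of them satisfy

$$
\frac1N\sum_i\psi_h(\xi_i,\zeta_i)\le\mathbb E\psi_h+\frac{\bar\nu(h)}{100Q},
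$$

except with probability

$$
2^{2T^2}e^{-2N/(100Q\Lambda)^2}\le(2/e)^{2T^2}<1/4 .
$$

Summing over $h\sim f$ and using (4) and (7), we obtain $\frac1N\sum_ie_f(\xi_i,\zeta_i)\le0.02$ for every $f$ simultaneously.

The points $x_i=\iota\xi_i$ are pairwise at least $\Delta$ apart, except with probability $\binom N2e^{-d/1250}\le1/2$. Fix a sample with both properties. Every labeling $y$ is then $\Delta$-separated, so some $f$ has certified accuracy at least $0.55$. Averaging (6) proves (5). ∎

### 4.1 Analysis of the Upper Bound for Independent Views

**Theorem 1.** *Let $2\le N\le e^{d/2500}$. If a 1-view scheme with budget $T$ attains radius $r$ with accuracy $0.55$ on $N$ points, then*

$$
r\le C\Delta\left(\frac{\log T}{\log N}\right)^{1/\bar p}. \tag{8}
$$

*For $p=2$ and $C\le T\le N$, Gaussian smoothing with $T$ samples attains radius $C^{-1}\Delta\sqrt{\log T/\log N}$ with accuracy $0.99$.*

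At $N=\lfloor e^{d/2500}\rfloor$, the bound is $O(\Delta\sqrt{\log T/d})$ for every $p\ge2$. By Proposition 1, $k$-partition smoothing with $n\ge k$ samples therefore improves the worst-case $\ell_2$ radius of RS by at most a constant factor. This holds for any partition, noise levels, and aggregation rule. Learned design parameters of at most $T$ bits are also covered, since the first answer of each session can supply them.

**Proof of Theorem 1.** If $N<T^{62m}$, then (8) follows from $m\le2(100\Delta/r)^{\bar p}$. Otherwise Lemma 2 applies, and we contradict (2) by compressing $f$.

Consider trial $t$ of $\mathcal D_i^f$, which has one session. Let $h$ be its history just before the first heavy query, or its full history if there is none. The law of $h$ is $\omega_{i,t}(h)\mathbf 1\{h\sim f\}$. Here $\omega_{i,t}(h)$ is the probability that the session, fed the answers in $h$, produces $h$ without a heavy query and then ends or sends a heavy query. Thus $\omega_{i,t}$ does not depend on $f$, and

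$$
\omega_{i,t}(h)\le\Lambda\bar\nu(h).
$$

The law of the coins given $h$ does not depend on $f$ either, and all later answers are $0$. Hence the report can be simulated from $h$ alone.

Generate a *proposal* as follows. Using shared randomness, choose a uniform $\zeta\in\Omega$, a uniform trial index, a uniform $j\in\{0,\dots,s\}$, and coins. Run that session of $\mathsf{Predict}^f(\iota\zeta)$ for $j$ steps. The resulting history has law

$$
\frac{\bar\nu(h)\,\mathbf 1\{h\sim f\}}{n(s+1)} .
$$

It can be reconstructed from the shared randomness and at most $sT$ answer bits.

To simulate trial $t$ of $\mathcal D_i^f$, accept a proposal with probability $\omega_{i,t}(h)/(\Lambda\bar\nu(h))$. An accepted proposal has exactly the required law. Acceptance has probability $1/R$, where $R=\Lambda n(s+1)$.

Let the summary contain the answers to $100nR$ independent proposals for each $t$. The same summary serves every $i$. Some trial lacks an accepted proposal with probability at most $ne^{-100n}<0.01$. By (5), the labels can then be guessed with average success $0.51$. But the length of the summary is at most

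$$
100n^2R\,sT\le200T^6\Lambda\le T^{34m}<N/4000,
$$

which contradicts (2). The Gaussian statement is proved in Appendix A.3. ∎

### 4.2 Analysis of Correlated Views

The proof above simulates one session at a time, which fails when several sessions share noise. In that case the limit is set by coding theory.

**Theorem 2.** *The following hold for every $p\in[1,\infty]$.*

*(a) Let $T^{Cm}\le N\le e^{d/2500}$. Suppose a hard-label $q$-view scheme with budget $T$ and view length $\ell$ attains radius $r$ with accuracy $0.55$ on $N$ points. Then there is a $(q,\delta,\eta)$-LDC with*

$$
K\ge\sqrt N,\qquad L\le2^{\ell+1},\qquad\delta,\eta\ge T^{-Cm}.
$$

*(b) Let $q\ge2$, and suppose there is a $(q,\delta,\eta)$-LDC of length $L$ with $K\ge\lceil250/\Delta\rceil^d$. Then a hard-label $q$-view scheme attains radius $0.49\Delta$ with accuracy $0.99$ on any number of points, with*

$$
T=O\big(q^2/(\delta\eta)^2\big),\qquad\ell=O\big(q\log L+\log(1/\eta)\big).
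$$

For fixed $q$, $\Delta$, and $r/\Delta$, a dimension-free scheme and a code for $2^{\Theta(d)}$ bits can thus be converted into each other. The conversion preserves $q$ exactly, and the view length corresponds to $\log L$.

**Proof of Theorem 2.** We prove (a) here and (b) in Appendix A.4. Take the procedures $\mathcal D_i$ from Lemma 2.

A *test* $\theta$ consists of an index $i$, a trial $t$, and fixed reports for the other $n-1$ trials. It runs trial $t$ of $\mathcal D_i^f$ and computes the prediction from all $n$ reports. Let $\theta(f)$ be its probability of returning $1$. The set $\Theta$ of tests has size at most $Nn2^{Tn}$. Each test reads at most $q$ values of $f$. Because heavy queries are answered without reading $f$, it reads $f(v)$ with probability at most $\Lambda\bar\nu(v)$.

Switch the trials from $f$ to $\tilde f$ one at a time, conditioning on the other reports. This gives

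$$
\big|\mathbb P[\mathcal D_i^f=1]-\mathbb P[\mathcal D_i^{\tilde f}=1]\big|\le n\max_\theta|\theta(f)-\theta(\tilde f)|. \tag{9}
$$

Put $\epsilon=1/(200T)$, and cover the vectors $(\theta(f))_{\theta\in\Theta}$ by the smallest number $J$ of sup-norm balls of radius $\epsilon$. Summarize $f$ by a ball containing it, and decode using a fixed model in that ball. By (5) and (9), the average success is at least $0.51$. Hence $\log_2J\ge N/4000$.

Let $K$ be the largest number of tests $\theta_1,\dots,\theta_K$ that are *shattered*. This means that there are levels $\lambda_j\in[0,1]$ such that every $b\in\{0,1\}^K$ has a model $f^b$ with

$$
(2b_j-1)\big(\theta_j(f^b)-\lambda_j\big)\ge\epsilon/4\qquad\text{for all }j.
$$

Alon et al. (1997) prove, for any class of $[0,1]$-valued functions on a finite set $\Theta$, that

$$
\log J\le C(K+1)\log^2(2|\Theta|/\epsilon).
$$

Thus $K+1\ge N/(C(T^2+\log N)^2)$. This gives $K\ge\sqrt N$ when the constant in (a) is large enough.

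Encode $b$ by writing each bit $f^b(v)$ exactly $\lceil2^\ell\bar\nu(v)/Q\rceil$ times. By (4), $L\le2^{\ell+1}$. To decode $b_j$, toss a fair coin. On heads, run $\theta_j$, reading a uniform copy of each required bit. On tails, return $1$ with probability $1-\lambda_j$. The output is $1$ with probability $\frac12+\frac12(\theta_j(f^b)-\lambda_j)$, so the advantage is at least $\epsilon/8$.

Each position is read with probability at most $\Lambda Q2^{-\ell}$. Corrupting $\delta L$ positions therefore costs at most $2\Lambda Q\delta$. Taking $\eta=\epsilon/16$ and $\delta=\eta/(2\Lambda Q)$ proves (a). ∎

**Corollary 1.** *Let $2\le N\le e^{d/2500}$. A hard-label 2-view scheme that attains radius $r$ with accuracy $0.55$ on $N$ points satisfies*

$$
r\le C\Delta\left(\frac{\log(T\ell)}{\log N}\right)^{1/\bar p}.
$$

*For fixed $\Delta$, radius $0.49\Delta$ is attained with accuracy $0.99$ and $T=O(1)$ by a hard-label 2-view scheme with $\ell=2^{O(d)}$. It is also attained by a hard-label 3-view scheme with $T=O(1)$ and $\ell=d^{O(\log d)}$.*

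**Proof.** By Theorem 2(a) and the two-query bound, either $N<T^{Cm}$ or $\ell+2\ge T^{-4Cm}\sqrt N/C$. In both cases $\log N=O(m\log(T\ell))$, which gives the first claim. For the others, insert the two codes of Section 3.3 into Theorem 2(b). ∎

The separation between two and three views also follows from the codes of Efremenko (2012), which give $\ell=2^{O(\sqrt{d\log d})}$. Proving the curse for three views of polynomial length would prove a superpolynomial lower bound for three-query codes. The known bound is nearly cubic (Alrabiah et al., 2023).

### 4.3 Implementation Using Shared Noise

Allowing $q$ to grow makes the scheme explicit and efficient.

**Theorem 3.** *(a) Restrict inputs and attacks to the pixel grid $\{0,\dots,M\}^d$, and let $p\in\{1,2,\infty\}$. For every radius there is a sound scheme, running in time $\operatorname{poly}(d,M)$, with the following property. Every classifier $G$ has a base model under which $\mathsf{Predict}=G$, and $\mathsf{Certify}(x)$ returns $G(x)$ with probability at least $0.99$ whenever $G$ is constant on the ball around $x$.*

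*(b) For $p=2$ on $[0,1]^d$ and every $N\ge2$, a scheme attains radius $0.49\Delta$ with accuracy $0.99$ on $N$ points. It makes $O(\log^4N)$ calls and uses $d\operatorname{polylog}N$ arithmetic operations and random samples. The required base model can be evaluated from the data in $dN^{O(1)}$ operations.*

Work on a grid $\mathcal G=\{0,\dots,M\}^k$. Put $D=2kM^3$ and $\beta=1/(1000(D+2)^2)$. Let $\mathbb F$ be a prime field with $4kD<|\mathbb F|\le8kD$. For $\phi:\mathbb F^k\to\mathbb F$, define

$$
\mathcal E_\phi(z,\varepsilon)=\sum_{t=1}^{D+1}(-1)^{t+1}\binom{D+1}{t}\phi(z+t\varepsilon). \tag{10}
$$

This adds multiples of one noise vector to the input and extrapolates the answers to zero noise. For uniform $\varepsilon$, each view alone is uniform. Yet $\mathcal E_\phi(z,\varepsilon)=\phi(z)$ whenever $\phi$ is a polynomial of degree at most $D$.

Let $Z(t)=\prod_{i=0}^M(t-i)$. Each ball $B\subseteq\mathcal G$ has an explicit polynomial $W_B$, of degree at most $kM^3$, that is nonzero at a grid point exactly when the point is in $B$ (Appendix A.5). The base model consists of functions $f$ and $f_{B,c,j}$ from $\mathbb F^k$ to $\mathbb F$, for all balls $B$, labels $c$, and $j\le k$.

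> **Algorithm 1: Prediction and certification with shared noise**
>
> $\mathsf{Predict}(z)$: Draw $\varepsilon$ uniformly from $\mathbb F^k$. Return $\mathcal E_f(z,\varepsilon)$ if it is a label, and $0$ otherwise.
>
> $\mathsf{Test}(B,c)$: Draw $u,\varepsilon$ independently and uniformly from $\mathbb F^k$. Pass if both conditions hold:
> 1. $\phi(u)=\mathcal E_\phi(u,\varepsilon)$ for each $\phi\in\{f,f_{B,c,1},\dots,f_{B,c,k}\}$.
> 2. $(f(u)-c)\,W_B(u)=\sum_jZ(u_j)\,f_{B,c,j}(u)$.
>
> $\mathsf{Certify}(x)$: Let $B$ be the ball around $x$. For each label $c$, run $\mathsf{Test}(B,c)$ independently $\lceil6000/\beta\rceil$ times. If exactly one label passes all its tests, return it. Otherwise abstain.

**Lemma 3.** *(i) If $\mathsf{Test}(B,c)$ fails with probability at most $\beta$, then $\mathbb P[\mathsf{Predict}(z)=c]\ge0.999$ for every $z\in B$.*

*(ii) Every $G:\mathcal G\to\{0,1\}$ has a base model under which $\mathsf{Predict}=G$, and $\mathsf{Test}(B,c)$ always passes when $G\equiv c$ on $B$. This model can be evaluated from the table of $G$ in time $|\mathcal G|^2\operatorname{poly}(k,M)$.*

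The proof is in Appendix A.5.

**Proof of Theorem 3.** Call a label *plausible* if it passes all its tests with probability greater than $0.005$. Since $e^{-6}<0.005$, a single test for a plausible label fails with probability at most $\beta/1000$.

For (a), take $k=d$. Lemma 3(i) gives soundness. Under the model of Lemma 3(ii), the label $G(x)$ always passes when $G$ is constant on the ball. The other label is not plausible, because $\mathsf{Predict}(x)=G(x)$.

For (b), we first reduce the dimension. Define a random bit

$$
b(x)=\lfloor\kappa\langle g,x\rangle/\Delta+\vartheta\rfloor\bmod2,\qquad g\sim\mathcal N(0,I/d),\quad\vartheta\sim U[0,1],
$$

where the constant $\kappa$ is chosen below. Then $\mathbb P[b(x)\ne b(z)]=\chi(\kappa\|x-z\|/\Delta)$, where, for standard normal $\gamma$,

$$
\chi(t)=\mathbb E\operatorname{dist}(t\gamma,2\mathbb Z)=\frac12-\frac4{\pi^2}\sum_{j=1,3,5,\dots}\frac{e^{-\pi^2j^2t^2/2}}{j^2}.
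$$

The second expression comes from the Fourier series of the triangle wave, and shows that $\chi$ is increasing. The first shows that $\chi(t)/t\to\mathbb E|\gamma|$ as $t\to0$. We can therefore fix absolute constants $\kappa,\lambda$ with

$$
\chi(0.49\kappa)<\lambda<\chi(\kappa)/2 .
$$

Let $A(x)\in\{0,1\}^k$ consist of $k=\lceil C\log N\rceil$ independent such bits. By Hoeffding's inequality, each of the following holds for a fixed pair, except with probability $e^{-\Omega(k)}$:

- Points within $0.49\Delta$ have sketches within Hamming distance $\lambda k$.
- Points at least $\Delta$ apart have sketches more than $2\lambda k$ apart.

Run Algorithm 1 on the sketch, with $M=1$ and Hamming balls of radius $\lambda k$. Each test and each prediction draws a fresh $A$ and attaches its description to every view. There are $O(k^2)$ tests, each making $O(k^2)$ calls.

Suppose $c$ is plausible at $x$. By Markov's inequality, with probability at least $0.999$ over $A$, the conditional failure probability of its test is at most $\beta$. For any fixed $z$ within $0.49\Delta$ of $x$, the sketch $A(z)$ lies in the tested ball with probability at least $0.999$. Lemma 3(i) gives

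$$
\mathbb P[\mathsf{Predict}(z)=c]\ge0.997. \tag{11}
$$

This proves soundness.

Given the data and $A$, let $G_A$ label each point of $\{0,1\}^k$ by a nearest data sketch. Use the model of Lemma 3(ii) for $G_A$. Since $2^k=N^{O(1)}$, it has the stated cost. Except with probability $Ne^{-\Omega(k)}$, we have $G_A\equiv y_i$ on the ball around $A(x_i)$. For large $C$, the label $y_i$ therefore passes all its tests with probability at least $0.999$, and it is predicted at $x_i$ with probability at least $0.999$. By (11), the other label is not plausible. The certified accuracy is at least $0.994$. ∎

## 5 Conclusion

Dividing an input among independently smoothed classifiers cannot remove the curse of dimensionality, however the classifiers are trained or combined. Shared noise can remove it, and for hard labels the cost is that of a locally decodable code. Two views need exponential length, three need at most quasi-polynomial length, and larger groups give a polynomial-time scheme.

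These results are asymptotic and concern worst-case separated data, so they are consistent with the gains measured for DRS on natural images. The two-view lower bound assumes one-bit answers. The base models in our constructions are encodings of robust classifiers, and we do not show that gradient descent can learn them.

## A Appendix

### A.1 Proof of Proposition 1

Random classifiers fit our model by appending a random seed to the final view. Put $\epsilon=1/(200n)$. With the stated number of trials, $\mathsf{Predict}$ obtains estimates $\hat\pi_j$ that are all within $\epsilon/2$ of $\pi_j(z)$ with probability at least $0.99$. It returns $\Psi(z,\tilde\pi)$, where $\tilde\pi_j=(1-\epsilon)\hat\pi_j+\epsilon/2$. When the estimates are accurate,

$$
\tilde\pi=(1-\epsilon)\pi(z)+\epsilon u\qquad\text{for some }u\in[0,1]^k .
$$

Suppose $\mathbb P[\mathsf{Certify}(x)=c]>0.01$, and fix any $u\in[0,1]^k$. Modify classifier $j$ by replacing its label, with probability $\epsilon$ at each call, by a Bernoulli($u_j$) bit. The modified model still receives the certificate with probability greater than $0.01-n\epsilon=0.005$, so its certificate is true. Thus

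$$
\Psi\big(z,(1-\epsilon)\pi(z)+\epsilon u\big)=c
$$

for every $z$ in the ball. This holds for every $u$, so accurate estimates force the prediction $c$. ∎

### A.2 Proof of Lemma 1

Let $\Omega$ be the set of binary matrices with $d'$ rows and $m$ columns. Draw $\xi$ uniformly. Obtain $\zeta$ by resampling one uniformly chosen bit in each row, independently across rows.

*Items 1 and 2 for $p\le2$.* Take $d'=\lfloor d/m\rfloor$, so $d'm\ge d/2$. Let $\iota\xi$ list the entries of $8\Delta\xi$, padded with zeros. Then

$$
\|\iota\xi-\iota\zeta\|\le8\Delta m^{-1/p}\le r .
$$

By Hoeffding's inequality, two independent matrices differ in at least $d'm/4\ge d/8$ entries, except with probability $e^{-d/16}$. Their images are then at least $\Delta$ apart in normalized $\ell_1$, and hence in normalized $\ell_p$.

*Items 1 and 2 for $p>2$.* Take $d'=d$. Let $S_j=m^{-1/2}\sum_i(2\xi_{ji}-1)$, let $Y_j$ be $S_j$ clipped to $[0,1]$, and put $(\iota\xi)_j=50\Delta Y_j$. Passing from $\xi$ to $\zeta$ moves each coordinate by at most $100\Delta/\sqrt m\le r$.

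We have $\mathbb ES_j^2=1$ and $\mathbb ES_j^4\le3$. The Paley–Zygmund inequality and symmetry give $\mathbb P[S_j\ge1/2]\ge3/32$. Also $\mathbb P[S_j\le0]\ge1/2$. An independent copy $Y_j'$ therefore satisfies

$$
\mathbb E|Y_j-Y_j'|\ge3/64>1/25 .
$$

By Hoeffding's inequality, $\frac1d\sum_j|Y_j-Y_j'|\ge1/50$ except with probability $e^{-d/1250}$. On this event the images are at least $\Delta$ apart.

*Item 3.* Let $\mathsf M\varphi(\xi)=\mathbb E[\varphi(\zeta)\mid\xi]$ and $\rho=1-1/m$. A Walsh character with $k_j$ bits in row $j$ is an eigenfunction of $\mathsf M$, with eigenvalue

$$
0\le\prod_j(1-k_j/m)\le\rho^{\sum_jk_j}.
$$

Bonami's inequality (1970) states that multiplying each Walsh coefficient of degree $k$ by $\rho^k$ is a contraction from $L^{1+\rho^2}$ to $L^2$. By Parseval's identity, $\mathsf M$ is also such a contraction.

Let $E=\{w>\Lambda\,\mathbb Ew\}$, so $\mathbb P[E]\le1/\Lambda$. Use $\min(u,w)\le\sqrt{uw}$, then Cauchy–Schwarz, the contraction, and Hölder's inequality. The left side of (3) is at most

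$$
\|\sqrt u\|_{L^2}\,\|\sqrt w\,\mathbf 1_E\|_{L^{1+\rho^2}}
\le\sqrt{\mathbb Eu\,\mathbb Ew}\;\mathbb P[E]^{\frac1{1+\rho^2}-\frac12}.
$$

The exponent equals $\frac{1-\rho^2}{2(1+\rho^2)}\ge\frac{1-\rho}2=\frac1{2m}$. ∎

### A.3 Justification of the Tightness of Theorem 1

Use noise $\mathcal N(0,\sigma^2I)$ with $\sigma^2=\Delta^2d/(8\ln(100TN))$. Let $\mathsf{Certify}$ return $c$ if all $T$ samples receive label $c$, and let $\mathsf{Predict}$ use one sample.

If $c$ is certified with probability above $0.01$, its smoothed probability exceeds $1-5/T$. Cohen et al. (2019) show that a Euclidean displacement $t$ reduces a smoothed probability $\pi$ to no less than $\Phi(\Phi^{-1}(\pi)-t/\sigma)$, where $\Phi$ is the Gaussian distribution function. The scheme is therefore sound at normalized radius

$$
\frac{\sigma}{\sqrt d}\Big(\Phi^{-1}(1-5/T)-\Phi^{-1}(0.99)\Big)\ \ge\ \frac\Delta C\sqrt{\frac{\log T}{\log N}}\qquad(C\le T\le N).
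$$

Take the nearest-neighbor base classifier. It errs only if the noise crosses the bisector between $x_i$ and a point of the other class. This has probability at most $Ne^{-\Delta^2d/(8\sigma^2)}=1/(100T)$. A union bound over the samples gives accuracy $0.99$. ∎

### A.4 Proof of Theorem 2(b)

We use assignment testers in the following form.

**Fact.** *There is an absolute $\gamma>0$ with the following property. For every satisfiable circuit of size $S\ge L$ on $w\in\{0,1\}^L$, there is a list of $\operatorname{poly}(S)$ clauses, each with at most two literals in $w$ and auxiliary bits, such that:*

- *Every accepted $w$ has an extension satisfying a fraction $0.7$ of the clauses.*
- *Every extension of any $w$ satisfies at most a fraction $0.7-\gamma\operatorname{dist}(w)$, where $\operatorname{dist}(w)$ is the relative Hamming distance to the accepted set.*

Dinur (2007, Corollary 9.3; see also Goldreich & Meir, 2007) supplies $\operatorname{poly}(S)$ constraints of constant size. All can be satisfied when $w$ is accepted, and a fraction $\Omega(\operatorname{dist}(w))$ is always violated. Write each constraint as the same constant number of 3-clauses, using fresh auxiliary bits. The gadget of Garey et al. (1976) replaces each 3-clause by ten clauses with at most two literals. Their optimum is seven if the 3-clause holds and six otherwise. This gives the Fact.

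**Construction.** Divide $[0,1]^d$ into $\lceil250/\Delta\rceil^d$ equal cubes. Let $\hat x$ be the center of the cube containing $x$, so $\|x-\hat x\|\le\Delta/500$. For a center $a$, let $B_a$ be the set of centers within $0.494\Delta$ of $a$. If $\|z-x\|\le0.49\Delta$, then $\hat z\in B_{\hat x}$. If $\|x-x'\|\ge\Delta$, then $B_{\hat x}$ and $B_{\hat x'}$ are disjoint.

Assign a message bit to each center $b$, with decoder $\mathcal A_b$. Fewer than $\delta L$ positions are read by $\mathcal A_b$ with probability above $q/(\delta L)$. Following Katz & Trevisan (2000), let it treat these positions as $0$ without reading them. It keeps advantage $\eta$ on codewords.

For each center $a$ and label $c$, define

$$
\Pi_{a,c}(w)=\min_{b\in B_a}\mathbb P[\mathcal A_b^w=c].
$$

Take a circuit that accepts when $\Pi_{a,c}(w)\ge1/2+\eta$ and rejects when $\Pi_{a,c}(w)<1/2+\eta/2$. Each probability is a polynomial of degree at most $q$ in the signs $(-1)^{w_j}$, with coefficients in $[-1,1]$. Rounding these coefficients, and using $K\le L$, gives such a circuit of size $\operatorname{poly}(L^q/\eta)$. It accepts the codeword of the all-$c$ message, so the Fact applies.

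The base model stores a word $w$ and the auxiliary bits for every pair $(a,c)$. A view is an address in this table, which gives the stated $\ell$. Put $\epsilon=\delta\eta/(4q)$.

- $\mathsf{Predict}(z)$ takes the majority of $O(\eta^{-2})$ runs of $\mathcal A_{\hat z}$.
- For each label $c$, $\mathsf{Certify}(x)$ samples $O(\epsilon^{-2})$ clauses from the list for $(\hat x,c)$, one per trial. The label passes if the satisfied fraction is at least $0.7-\gamma\epsilon/2$. If exactly one label passes, it is returned. Otherwise the procedure abstains.

Each trial reads at most $q$ bits. Choose the constants so that each estimated fraction is within $\gamma\epsilon/2$ of its mean with probability at least $0.995$.

**Soundness.** Suppose $c$ passes with probability above $0.005$. Then $w$ is within relative distance $\epsilon$ of an accepted word. For every $b\in B_{\hat x}$,

$$
\mathbb P[\mathcal A_b^w=c]\ge\frac12+\frac\eta2-\epsilon L\cdot\frac q{\delta L}=\frac12+\frac\eta4. \tag{12}
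$$

The majority vote then gives (1).

**Accuracy.** Choose a message that equals $y_i$ on $B_{\hat x_i}$ for every $i$. This is possible by disjointness. Store its codeword and the extensions provided by the Fact. At $x_i$, the label $y_i$ passes with probability at least $0.995$. The other label passes with probability at most $0.005$, since otherwise (12) would contradict correct decoding at $\hat x_i$. The accuracy is at least $0.99$. ∎

### A.5 Details about the Certified Algorithm

**The polynomials $W_B$.** For $p\in\{1,2\}$, write $B=\{a\in\mathcal G:\sum_j|a_j-x_j|^p\le R\}$. Let $\ell_j$ be the polynomial of degree at most $M$ that equals $|t-x_j|^p$ on $\{0,\dots,M\}$. Take

$$
W_B(u)=\prod_{R<i\le kM^p}\Big(\sum_j\ell_j(u_j)-i\Big).
$$

Since $|\mathbb F|>kM^p$, a factor vanishes at a grid point only if it vanishes over the integers. For an $\ell_\infty$ ball of radius $R$, take

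$$
W_B(u)=\prod_j\ \prod_{0\le i\le M,\ |i-x_j|>R}(u_j-i).
$$

Both have degree at most $kM^3$ and can be evaluated in time $\operatorname{poly}(k,M)$.

**Proof of Lemma 3(i).** We use the low-degree test of Rubinfeld & Sudan (1996). Over our prime field, suppose $\phi(u)\ne\mathcal E_\phi(u,\varepsilon)$ with probability at most $\beta<1/(2(D+2)^2)$. Then $\phi$ agrees with a polynomial of degree at most $D$ outside a fraction $2\beta$ of $\mathbb F^k$.

Let $F,U_1,\dots,U_k$ be these polynomials for $f,f_{B,c,1},\dots,f_{B,c,k}$. The equation

$$
(F(u)-c)\,W_B(u)=\sum_jZ(u_j)\,U_j(u) \tag{13}
$$

holds on at least a fraction $1-\beta-2(k+1)\beta>1/2$ of $\mathbb F^k$. Both sides have degree at most $2D<|\mathbb F|/2$. By the Schwartz–Zippel lemma, (13) is an identity.

Its right side vanishes on $\mathcal G$, so $F\equiv c$ on $B$. Each point $z+t\varepsilon$ in (10) is uniform. Hence $\mathcal E_f(z,\varepsilon)=F(z)$, except with probability $2(D+1)\beta\le0.001$.

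**Proof of Lemma 3(ii).** Let $f=F$ interpolate $G$, with degree at most $M$ in each variable. Then $\mathsf{Predict}=G$. If $G\not\equiv c$ on $B$, set $f_{B,c,j}=0$.

Otherwise $R_0=(F-c)W_B$ has degree at most $D$ and vanishes on $\mathcal G$. As in Alon (1999), divide successively:

$$
R_{j-1}=Z(u_j)\,U_j+R_j,\qquad\deg_{u_j}R_j\le M.
$$

Division increases neither the total degree nor the degree in any other variable. Thus $R_k$ has degree at most $M$ in each variable and vanishes on $\mathcal G$, so $R_k=0$. This proves (13). With $f_{B,c,j}=U_j$, both conditions of the test always hold.

One evaluation of $F$ costs $|\mathcal G|\operatorname{poly}(k,M)$. The polynomial $R_j$ interpolates $R_0$ in its first $j$ variables, so evaluating it requires at most $|\mathcal G|$ evaluations of $R_0$. To evaluate $U_j$, fix the other variables, interpolate $R_{j-1}-R_j$ from $D+1$ values of $u_j$, and divide by $Z$. This gives the stated running time. ∎
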